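# ETH Lower Bounds for Approximately Inferring a Union of Halfspaces in Fixed Dimensions

Claude

*Autonomous unpublished manuscript*

Given $n$ positive and $m$ negative points in $d$ dimensions, we wish to cover the positive points with as few halfspaces as possible without covering a negative point. Akutsu and Ott gave an $O(\log n)$-approximation in $O((n+m)^{d+1})$ time for fixed $d$. We prove that, under the Exponential Time Hypothesis (ETH), the exponent of this running time is optimal up to a constant factor. Under ETH, even an $O(n^{1-\epsilon})$-approximation needs an exponent $\Omega(\epsilon^4\sqrt d)$. Moreover, unless $FPT=W[1]$, no polynomial time algorithm attains the factor $O(n^{1-\epsilon})$ once $d$ may grow with $n$ at any computable rate. The same bounds hold for maximizing the number of true positives without false positives.

## 1 Introduction

When *positive examples* and *negative examples* cannot be separated by one hyperplane, it is natural to use several. This is known as *polyhedral separation* in computational geometry [18] and, with the labels exchanged, as learning an *intersection of halfspaces* in machine learning [12, 16, 20]. Akutsu and Ott [1] came to it from mixtures of score matrices in Bioinformatics, and studied the two problems below (Problems 1 and 4 in [1]). The input consists of finite sets $POS, NEG\subseteq\mathbb Z^d$. We call a closed halfspace *admissible* if it contains no point of $NEG$.

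**Problem 1.**
Cover $POS$ with the smallest number of admissible halfspaces.

**Problem 2.**
For a constant $K\ge1$, cover as many points of $POS$ as possible with $K$ admissible halfspaces.

We write $n=|POS|$ and $m=|NEG|$, and $N$ denotes the length of the input in bits. An algorithm for a fixed dimension $d$ has *exponent* $e\ge1$ if it runs in $O(N^e)$ time, where the hidden constant may depend on $d$.

It was shown in [1] that Problem 1 has no polynomial time $O(n^{1-\epsilon})$-approximation unless $ZPP=NP$ (see also [12, 16]). That reduction uses a dimension proportional to $n$. For fixed $d$, the same paper gave an $O(\log n)$-approximation in $O((n+m)^{d+1})$ time; related algorithms appear in [2, 4]. It also gave a randomized linear time constant-factor approximation for Problem 2 with $K=2$ and $d$ fixed, provided that the optimum exceeds $n/2$.

These results leave open whether a useful approximation is possible with an exponent that does not depend on $d$. The closest lower bound we know is due to Giannopoulos, Knauer and Rote [11]. They proved that deciding whether two halfspaces suffice is $W[1]$-hard with parameter $d$, and takes $N^{\Omega(d)}$ time under ETH. For Problem 1, this excludes only factors below $3/2$. The recent lower bounds of Munteanu, Omlor and Phillips [19] concern exact and additive optimization of the error of a single halfspace.

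In this paper, we obtain the following bounds for both problems, assuming ETH.

- A factor $O(\log n)$ needs exponent $\Omega(d)$. So does a factor $O(n^{1/d^\eta})$, for any fixed $\eta>0$.
- For every $\eta>0$ there is $\delta>0$ such that a factor $O(n^\delta)$ needs exponent $d^{1-\eta}$ for all large $d$.
- A factor $O(n^{1-\epsilon})$ needs exponent $\Omega(\epsilon^4\sqrt d)$.

The first bound is tight and the second is nearly tight. For the third, the best upper bound we have is $\epsilon d+O(1)$. Assuming only $FPT\ne W[1]$, we also show that the $n^{1-\epsilon}$ inapproximability in [1] persists when $d$ is bounded by any computable, nondecreasing, unbounded function of $n$. The reductions are deterministic and do not use the PCP theorem.

Several ingredients come from earlier work. Squaring turns incidences with hyperplanes into containments in halfspaces, as in [10]. Grids on which graphs of polynomials have many points go back to Elekes [8]. Our "means" are the linear functionals of moment relaxations [17], and Proposition 6 is a variant of the subspace evasive sets of Dvir and Lovett [7]. Recovering points from a moment matrix of low rank is classical [5]. We also recall that power sums of Reed–Solomon symbols appear in a 2026 hardness proof by OpenAI for the closest vector problem; no result from it is used. Our main step, Proposition 7, recovers a $k$-clique from a moment matrix of bounded rank whose order is only linear in $k$.

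## 2 A Reduction from Systems of Inequalities

Let $[q]=\{1,\dots,q\}$. Multiplicative constants below may depend on the dimension and on other parameters that are held fixed, but not on $q$. We always assume that $q$ is sufficiently large.

We reduce from two problems. $k$-Clique asks whether a graph on $[q]$ has a clique of size $k$. In $k$-Sum we are given lists $A_1,\dots,A_k$, each of $q$ integers of $O(k\log q)$ bits, and ask whether $\sum_z A_z[v_z]=0$ for some $v_1,\dots,v_k\in[q]$. ETH states that, for some $c>0$, 3SAT with $\nu$ variables cannot be solved in $O(2^{c\nu})$ time.

**Proposition 1.** (cf. [3, 21])
Under ETH there is $c_0>0$ such that, for every sufficiently large fixed $k$, neither $k$-Clique nor $k$-Sum can be solved in $O(q^{c_0k})$ time.

(Proof)
By the sparsification lemma [14] and the textbook reductions, $2^{\Omega(\nu)}$ time is needed for 3-Coloring with $\nu$ vertices, and for Subset Sum with $\nu$ integers of $O(\nu)$ bits. Split the vertices or integers into $k$ groups, and list all colorings or subsets of each group. This gives an equivalent instance of $k$-Clique or $k$-Sum with $q\le k3^{\lceil\nu/k\rceil}$. □

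A *system* of dimension $d$ consists of a $d$-dimensional real vector space $V$ of polynomials and two lists of elements of $V$, called *constraints* and *tests*. Elements are given by rational coordinates in a fixed basis that contains the constant $1$. By adding unused variables we may increase $d$ at will.

A *mean* is a linear map $E:V\to\mathbb R$ with $E[1]=1$ that is nonnegative on all constraints and tests. It *passes* a test $f$ if $E[f]=0$. For example, evaluation at a point where all constraints and tests are nonnegative is a mean.

**Proposition 2.**
Let $d$ be fixed. Suppose that a system has $n$ tests, $O(n)$ constraints, and coordinates of $O(\log n)$ bits. In $O(n\,\mathrm{polylog}\,n)$ time we can construct one positive point for each test and $O(n)$ negative points, all in general position in $\mathbb Z^d$ and with $O(\log n)$-bit coordinates, such that the following holds. A nonempty set of positive points lies in an admissible halfspace iff some mean passes all the corresponding tests.

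(Proof)
After multiplying each constraint and test by a positive integer, we may assume that their coordinates are integers of absolute value at most $B$, where $B\ge 2$. Let $M=d\cdot d!\,B^d$, and identify $V$ with $\mathbb R^d$. The positive points are $1-Mf$ for the tests $f$. The negative points are $0$ and $-2Mf$ for all constraints and tests $f$.

Let $S$ be a nonempty set of tests. If a mean $E$ passes them, then $\{v: E[v]\ge1\}$ is admissible and contains their points.

Conversely, suppose that an admissible halfspace contains their points. Since it avoids $0$, it has the form $\{v:z(v)\ge1\}$ with $z$ linear. Every constraint and test satisfies $z(f)>-1/(2M)$. For $f\in S$ we have $z(1)\ge1+Mz(f)>1/2$. Hence $z'=z/z(1)$ is greater than $-1/M$ on every element of

$$\{\text{constraints and tests}\}\cup\{-f:f\in S\}.$$

If no mean passes all of $S$, then by Farkas' lemma $-1$ is a nonnegative combination of these elements. We may take the elements used to be linearly independent, and then the coefficients sum to at most $M$ by Cramer's rule. Applying $z'$ gives $-1>-1$, a contradiction.

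It remains to reach general position. Any two disjoint convex hulls of subsets of our points are at distance more than $4\zeta$, where $\zeta=B^{-C}$ and $C$ depends only on $d$. Replace each negative point by the $2d$ points at distance $\zeta$ from it along the coordinate axes. The new hull of $NEG$ contains the $(\zeta/d)$-neighborhood of the old one. Therefore moving each point by less than $\zeta/(3d)$ leaves the separable subsets of $POS$ as they were originally.

As in [9], move the $i$-th point by $\tau(i,i^2,\dots,i^d)$. The orientation determinant of any $d+1$ points is a polynomial in $\tau$ whose leading coefficient is a nonzero Vandermonde determinant. So $\tau=n^{-C'}$ gives general position for a large enough constant $C'$. Finally, clear denominators. □

We say that a reduction has *gap* $n/(\kappa\sigma)$ if it produces in $O(n\,\mathrm{polylog}\,n)$ time a system as in Proposition 2, together with numbers $\kappa\ge K$ and $\sigma$, such that:

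- for a yes-instance, there are $\kappa$ means that together pass all $n$ tests;
- for a no-instance, every mean passes at most $\sigma$ tests.

**Proposition 3.**
Suppose that an algorithm with exponent $e$ approximates Problem 1 or Problem 2 within a factor smaller than the gap. Then the original instance can be decided in $O(n^{4e})$ time.

(Proof)
Apply Proposition 2, so that $N=O(n\log n)$. Consider a yes-instance. For Problem 1 the optimum is at most $\kappa$, so the algorithm finds a cover by fewer than $n/\sigma$ halfspaces. For Problem 2 the optimum is at least $Kn/\kappa$, so the algorithm covers more than $K\sigma$ points. Neither output exists for a no-instance. We run the algorithm up to its time bound and check the output, in $O(N^{3e})$ time in total. □

## 3 Hardness Results for Small Factors

We encode a solution of $k$-Sum as a polynomial, and let the tests prescribe its values on a large grid. A mean that passes many tests has variance zero at many grid points. The variance is itself a polynomial of low degree, so it must vanish everywhere, and the mean then describes a true solution. To enlarge the gap we use one copy of the encoding for each subset of variables of a given size. This needs the following standard estimate.

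**Proposition 4.**
For each $u$-element subset $I\subseteq[s]$, let $f_I$ be a nonzero real polynomial in the variables $y_i$ $(i\in I)$, of degree at most $2\Delta$ in each variable. Then the $f_I$ have at most $\binom s{u-1}(2\Delta)^{s-u+1}r^{u-1}$ common zeros in $[r]^s$.

(Proof)
Let $Y$ be the set of these zeros, and fix a monomial order. A monomial divisible by some $y_i^r$, or by the leading monomial of some $f_I$, agrees on $Y$ with a combination of smaller monomials. The remaining monomials therefore span the $|Y|$-dimensional space of functions on $Y$. In each of them, all exponents are less than $r$, and at most $u-1$ exponents are at least $2\Delta$. Counting these monomials gives the bound. □

**Proposition 5.**
Fix integers $\Delta\ge1$ and $1\le u\le s$, and put

$$k=(\Delta+1)^u,\qquad t=s-u+1,\qquad L=\binom su+1.$$

There is a reduction from $k$-Sum with dimension at most $2L^2(2\Delta+1)^s$, with $q\le n=O(q^5)$, and with gap $\Omega(n^{t/(5\Delta s)})$.

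(Proof)
Let $\mathcal I$ consist of the empty set and the $u$-element subsets of $[s]$, so that $|\mathcal I|=L$. For each nonempty $I\in\mathcal I$, identify $\{0,\dots,\Delta\}^I$ with $[k]$, and introduce variables $x_{I,z}$ and $w_{I,z}$ for its elements $z$. Let $X_I(y)$ be the polynomial in the $y_i$ $(i\in I)$, of degree at most $\Delta$ in each, whose value at $z$ is $x_{I,z}$. If the $x_{I,z}$ are integers, then $X_I$ takes integer values at all integer points. Let $X_\emptyset(y)=x_0$ be one more variable.

The space $V$ is spanned by $1$, all these variables, and the coefficients, with respect to $y$, of all products $X_I(y)X_J(y)$. Its dimension is at most $2Lk+L^2(2\Delta+1)^s\le2L^2(2\Delta+1)^s$.

Let $r=\lceil q^{1/(\Delta s)}\rceil$, and take a prime $p$ with $r^t\le p\le2r^t$. Let $\Lambda$ consist of the vectors $(1,j,\dots,j^{L-1})\bmod p$ for $j\in[p-1]$. We regard them as integer vectors indexed by $\mathcal I$, with $\lambda_\emptyset=1$. Any $L$ of them are linearly independent modulo $p$, and hence over $\mathbb R$.

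Choose an integer $H=\Theta(pr^{2\Delta s})$ with $H\ge q$ such that $p\sum_{I\ne\emptyset}|X_I(y)|\le H$ whenever $y\in[r]^s$ and all $x_{I,z}\in[q]$. The tests are the squares $g^2$, where

$$g=\sum_{I\in\mathcal I}\lambda_IX_I(y)-b\qquad(y\in[r]^s,\ \lambda\in\Lambda,\ b\in\mathbb Z,\ |b|\le H).$$

Thus $n=r^s(p-1)(2H+1)=O(r^{5\Delta s})=O(q^5)$.

Let $W$ be twice the largest absolute value in the lists. We use the following $O(n)$ constraints.

(a) For each $g$ as above: $2Hg^2\pm g\varphi$, where $\varphi$ is $1$ or $X_J(y)$ with $J\in\mathcal I$ and the same $y$ as in $g$.

(b) For each $x=x_{I,z}$ and $v\in[q]$: the polynomials $x-1$, $q-x$, $(x-v)(x-v-1)$, and $W(x-v)^2\pm(w_{I,z}-A_z[v])$.

(c) For each nonempty $I$: $\pm\sum_zw_{I,z}$.

First, suppose that $(v_z)$ solves the $k$-Sum instance. Set $x_{I,z}=v_z$ and $w_{I,z}=A_z[v_z]$, and let $x_0$ be any integer in $[-2H,2H]$. The constraints (a) are nonnegative because $g$ is an integer and $|\varphi|\le2H$. Those in (b) and (c) are nonnegative as well. Each $g$ vanishes for some choice of $x_0$, so we can take $\kappa=4H+1$.

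Next, suppose that there is no solution, and let $E$ be a mean. Define polynomials in $y$ by

$$C_{IJ}(y)=E[X_I(y)X_J(y)]-E[X_I(y)]\,E[X_J(y)].$$

We claim that $C_{II}$ is not the zero polynomial for any nonempty $I$. Otherwise, put $v_z=E[x_{I,z}]$. Since $C_{II}(z)=0$, we have $E[f(x_{I,z})]=f(v_z)$ for every polynomial $f$ of degree at most two. By (b), $v_z$ is an integer in $[q]$, and $E[w_{I,z}]=A_z[v_z]$. By (c), $(v_z)$ is a solution. This proves the claim.

If $E$ passes the test given by $(y,\lambda,b)$, then (a) yields $E[g]=0$ and $E[gX_J(y)]=0$ for all $J$. The first equation determines $b$ from $(y,\lambda)$. Together, the equations show that $\lambda$ lies in the kernel of the matrix $(C_{IJ}(y))$. So if $E$ passes at least $L$ tests with the same $y$, this matrix is zero. By the claim and Proposition 4, this happens for only $O(r^{u-1})$ points $y$. Hence we can take

$$\sigma=O(r^{u-1}p)+Lr^s=O(r^s).$$

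The gap is $n/(\kappa\sigma)=\Omega(r^t)=\Omega(n^{t/(5\Delta s)})$. □

**Theorem 1.**
Assume ETH, and fix $0<\eta<1$. There are constants $c>0$ and $\delta=2^{-O(1/\eta)}$ such that the following hold for Problems 1 and 2 in every sufficiently large fixed dimension $d$.

(i) Approximation within a factor of $O(n^{1/d^\eta})$ requires exponent at least $cd$.

(ii) Approximation within a factor of $O(n^\delta)$ requires exponent at least $d^{1-\eta}$.

(Proof)
By Propositions 3 and 5, an $O(n^{t/(6\Delta s)})$-approximation with exponent $e$ in dimension $d\ge2L^2(2\Delta+1)^s$ solves $k$-Sum in $O(q^{20e})$ time. For large $k$, Proposition 1 gives $e\ge c_0k/20$. It remains to choose the parameters.

For (i), fix an integer $s>1/\eta$ and let $u=s$, so that $t=1$ and $L=2$. Take the largest $\Delta$ with $8(2\Delta+1)^s\le d$. Then $6\Delta s\le d^\eta$ for large $d$, and $k=(\Delta+1)^s>d/(8\cdot3^s)$.

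For (ii), let $\Delta=2^{\lceil24/\eta\rceil}$ and $\Gamma=16(\Delta+1)$. Then $(\Delta+1)^{1-\eta/2}\ge\Gamma^{1-2\eta/3}$. Take the largest $s$ with $\Gamma^s\le d$, and let $u=\lceil(1-\eta/2)s\rceil$. Since $L\le2^s$, the dimension needed is at most $\Gamma^s$. Since $t>\eta s/2$, we may take $\delta=\eta/(12\Delta)$. Finally, $k\ge(d/\Gamma)^{1-2\eta/3}$, so $c_0k/20\ge d^{1-\eta}$ for large $d$. □

In particular, under ETH the exponent $d+1$ of the $O(\log n)$-approximation in [1] cannot be replaced by $o(d)$.

## 4 Hardness Results for Large Factors

For a gap close to $n$, we show only that a mean passing many tests has a moment matrix of small rank. We must then extract a solution from such a matrix. Fix integers $t\ge1$ and $k\ge2$. The tests will be indexed by the following vectors.

**Proposition 6.**
Let $D>t$, and let $p>D$ be a prime. For $u=(u_0,\dots,u_t)\in\mathbb F_p^{t+1}$, define $\lambda(u)\in\{0,\dots,p-1\}^D$ by

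$$\lambda_i(u)=(u_0+u_1i+\dots+u_ti^t)^i\bmod p.$$

If $U\subseteq\mathbb F_p^{t+1}$ and $|U|>D^{t+1}$, then the real affine hull of $\{\lambda(u):u\in U\}$ has dimension at least $D-t$.

(Proof)
Suppose not. Reduction modulo $p$ does not increase rank, so these vectors satisfy $t+1$ affine equations over $\mathbb F_p$ with independent linear parts. By elimination, we may assume that the largest indices $i_0,\dots,i_t$ occurring in the equations are distinct.

The forms $z_l=u_0+u_1i_l+\dots+u_ti_l^t$ $(0\le l\le t)$ are coordinates on $\mathbb F_p^{t+1}$. On $U$, the $l$-th equation expresses $z_l^{i_l}$ as a polynomial in $z_0,\dots,z_t$ of total degree less than $i_l$. By repeated substitution, every function from $U$ to $\mathbb F_p$ is a combination of monomials whose degree in each $z_l$ is less than $i_l$. Thus $|U|\le\prod_li_l\le D^{t+1}$. □

Let $G$ be a graph on $[q]$. Introduce variables $x_1,\dots,x_k$, and let $X(y)$ be the polynomial of degree less than $k$ with $X(i)=x_i$ for $i\in[k]$. We write $X'(y)$ for its derivative in $y$. Put

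$$P=2t,\qquad J=(t+1)Pk,\qquad D=(P+1)Pk.$$

Let $F$ be the space of polynomials in $x_1,\dots,x_k$ spanned by the $X(y)^a$ with $y\in\mathbb R$ and $0\le a\le P$. These have degree less than $Pk$ in $y$. Hence $F$ is already spanned by the $X(i)^a$ with $i\in[Pk]$ and $0\le a\le P$, which we list as $\varphi_1,\dots,\varphi_D$. By differentiation, $F$ also contains $X(y)^bX'(y)$ for $b<P$.

Next we define the *local constraints*. There is a constant $C$ such that, for $x\in[q]^k$ and $j\in[J]$, both $X(j)$ and $(k-1)!\,X'(j)$ are integers in $[-Cq,Cq]$. For $i\in[Pk]$ and $j\in[J]$, let $\Omega_{ij}$ be the set of triples $(\alpha,\beta,\gamma)$ such that $\alpha$, $\beta$ and $(k-1)!\,\gamma$ are integers in this range. If $i,j$ are distinct elements of $[k]$, we require in addition that $\{\alpha,\beta\}$ be an edge of $G$. Consider the vector of monomials

$$\alpha^a\beta^b\quad(a,b\le P),\qquad\alpha^a\beta^b\gamma\quad(a\le P,\ b<P).\tag{1}$$

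Describe the convex hull of its values on $\Omega_{ij}$ by linear inequalities, and substitute $(X(i),X(j),X'(j))$ for $(\alpha,\beta,\gamma)$. The resulting polynomials are the local constraints. They lie in the span of products of two elements of $F$.

There are at most $18t^2$ monomials in (1), and $|\Omega_{ij}|=O(q^3)$. By trying all small subsets of $\Omega_{ij}$, we obtain such a description with $O(q^{54t^2})$ inequalities of $O(\log q)$ bits in $O(q^{54t^2+4})$ time. The local constraints are nonnegative whenever $x_1,\dots,x_k$ form a clique.

**Proposition 7.**
Let $E$ be a mean of a system that includes the local constraints and whose space contains all products of two elements of $F$. If the bilinear form $(f,f')\mapsto E[ff']$ on $F$ has rank at most $t$, then $G$ has a clique of size $k$.

(Proof)
We show that, on products of two elements of $F$, the mean is an average over at most $t$ real polynomials $X_l$. Call $f\in F$ *null* if $E[ff']=0$ for all $f'\in F$, and write $f\equiv f'$ if $f-f'$ is null. By the local constraints, for each $i\in[Pk]$ and $j\in[J]$ there is a probability distribution $\mu_{ij}$ on $\Omega_{ij}$ that agrees with $E$ on the monomials (1). For $b\le P$, let $M_b(y)=E[X(y)^b]$, a polynomial of degree less than $Pk$.

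First, we find an equation satisfied by the values of $X(j)$. The matrix $(M_{a+b}(j))_{0\le a,b\le t}$ is singular by the rank assumption. Hence some nonzero polynomial $f$ of degree at most $t$ has $E[f(X(j))^2]=0$. For every $i$, the distribution of $\beta$ under $\mu_{ij}$ is supported on the roots of $f$, and its weights are determined by the moments $M_b(j)$. Thus it is a distribution $\nu_j$ with at most $t$ atoms that does not depend on $i$.

Let $\rho\le t$ be the largest number of atoms of any $\nu_j$, attained at $j_0$. Define

$$R(y,Z)=\det\begin{pmatrix}M_0(y)&M_1(y)&\cdots&M_\rho(y)\\ \vdots&\vdots&&\vdots\\ M_{\rho-1}(y)&M_\rho(y)&\cdots&M_{2\rho-1}(y)\\ 1&Z&\cdots&Z^\rho\end{pmatrix}.$$

For $y=j\in[J]$, the first $\rho$ rows are combinations of the at most $\rho$ vectors $(1,\beta,\dots,\beta^\rho)$, where $\beta$ is an atom of $\nu_j$. Hence $R(j,\beta)=0$ for every such atom. At $y=j_0$, the coefficient of $Z^\rho$ is the determinant of a positive definite moment matrix, so $R(j_0,\cdot)$ has exactly $\rho$ simple real roots. Therefore, on an open interval $T$ containing $j_0$, the polynomial $R(y,\cdot)$ has degree $\rho$ and distinct real roots $\beta_1(y),\dots,\beta_\rho(y)$ that depend smoothly on $y$.

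Second, we claim that for every real $y$,

$$\begin{aligned}R(y,X(y))\,X(y)^b&\equiv0&&(0\le b\le P-\rho),\\ R(y,X(y))\,X(y)^b\,X'(y)&\equiv0&&(0\le b<P-\rho).\end{aligned}\tag{2}$$

Multiply either left-hand side by $X(i)^a$, where $i\in[Pk]$ and $a\le P$, and apply $E$. The result is a polynomial in $y$ of degree less than $tPk+Pk=J$. At $y=j\in[J]$, its value is the expectation under $\mu_{ij}$ of a multiple of $R(j,\beta)$, which is zero. So this polynomial vanishes identically. Since the $X(i)^a$ span $F$, the claim follows.

Third, we separate the roots. For $y\in T$ and $l\in[\rho]$, let $\Phi_l(y,Z)$ be the Hermite interpolation polynomial of degree less than $2\rho$ in $Z$ that has value $1$ at $\beta_l(y)$, value $0$ at the other roots, and derivative $0$ at all the roots. Its coefficients are smooth in $y$.

By definition, $\partial_Z\Phi_l$ vanishes at all the roots. Differentiating the constant $\Phi_l(y,\beta_{l'}(y))$ shows that $\partial_y\Phi_l$ does too. Thus both are multiples of $R(y,\cdot)$, of degree less than $P$. By (2),

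$$\frac{d}{dy}\,\Phi_l(y,X(y))=(\partial_y\Phi_l)(y,X(y))+(\partial_Z\Phi_l)(y,X(y))\,X'(y)\equiv0.$$

The null elements form a linear subspace. Hence $\Phi_l(y,X(y))\equiv\theta_l$ throughout $T$, where $\theta_l=\Phi_l(j_0,X(j_0))$ does not depend on $y$.

For $a\le P$, the polynomial $Z^a-\sum_l\beta_l(y)^a\Phi_l(y,Z)$ is a multiple of $R(y,\cdot)$ of degree at most $P$. Using (2) again, we obtain

$$X(y)^a\equiv\sum_{l=1}^{\rho}\beta_l(y)^a\,\theta_l\qquad(y\in T,\ 0\le a\le P).\tag{3}$$

For the same reason $\theta_l\equiv f_l(X(j_0))$, where $f_l$ is the Lagrange polynomial of degree less than $\rho$ for the atom $\beta_l(j_0)$ of $\nu_{j_0}$. It follows that $E[\theta_l\theta_{l'}]=0$ for $l\ne l'$, and that $\pi_l=E[\theta_l^2]>0$ is the weight of this atom.

Taking $a=1$ in (3), we see that $\beta_l$ agrees on $T$ with the real polynomial $X_l(y)=E[\theta_lX(y)]/\pi_l$. With $X_l$ in place of $\beta_l$, both sides of (3) are polynomials in $y$, so (3) holds for all real $y$. Consequently,

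$$E[X(i)^aX(j)^b]=\sum_{l=1}^{\rho}\pi_l\,X_l(i)^aX_l(j)^b\qquad(i,j\in[k],\ a,b\le P).\tag{4}$$

Finally, fix distinct $i,j\in[k]$, and let

$$f(\alpha,\beta)=\prod_{l:\,X_l(i)\ne X_1(i)}(\alpha-X_l(i))^2\prod_{l:\,X_l(j)\ne X_1(j)}(\beta-X_l(j))^2.$$

Its degree in each variable is at most $P-2$. By (4), the expectation of $f$ under $\mu_{ij}$ is positive, while that of the nonnegative polynomial

$$f(\alpha,\beta)\left((\alpha-X_1(i))^2+(\beta-X_1(j))^2\right)$$

is zero. Hence some triple in $\Omega_{ij}$ has $(\alpha,\beta)=(X_1(i),X_1(j))$, and this pair is an edge. Therefore $X_1(1),\dots,X_1(k)$ form a clique. □

**Theorem 2.**
Assume ETH. There is a constant $c>0$ such that, for every $0<\epsilon<1$ and every fixed dimension $d$, approximating Problem 1 or Problem 2 within a factor of $O(n^{1-\epsilon})$ requires exponent at least $c\,\epsilon^4\sqrt d$.

(Proof)
Let $t=\lceil2/\epsilon\rceil$. We reduce from $k$-Clique, using the notation above and one more variable $x_0$. The space $V$ is spanned by the products of two elements of $\{x_0,\varphi_1,\dots,\varphi_D\}$. Since $D\le6t^2k$, its dimension is at most $(D+1)^2\le49t^4k^2$.

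Take a prime $p$ with $q^{54t}\le p\le2q^{54t}$, and an integer $H=O(q^{2t})$ that bounds all $|\varphi_i|$ on $[q]^k$. The tests are the squares $g_u^2$, where

$$g_u=\sum_{i=1}^D\lambda_i(u)\varphi_i-x_0\qquad(u\in\mathbb F_p^{t+1}).$$

Thus $n=p^{t+1}=O(q^{108t^2})$. The constraints are the local constraints, together with $Hg_u^2\pm g_u\varphi_i$ for all $u$ and $i$. There are $O(n)$ of them, and they are constructed in $O(n\,\mathrm{polylog}\,n)$ time.

Suppose that $x_1,\dots,x_k$ form a clique. For every integer $x_0$, each $g_u$ is an integer, so all constraints are nonnegative. Each $g_u$ vanishes for some integer $x_0$ with $|x_0|\le DpH$. Hence we can take $\kappa=2DpH+1=O(p^2)$.

Conversely, suppose that a mean $E$ passes the tests indexed by a set $U$ with $|U|>D^{t+1}$. Then $E[g_u\varphi_i]=0$ for all $u\in U$ and all $i$. Subtracting these equations, we find that the matrix $(E[\varphi_i\varphi_j])$ annihilates $\lambda(u)-\lambda(u')$ for all $u,u'\in U$. Its rank is at most $t$ by Proposition 6, so $G$ has a $k$-clique by Proposition 7. Hence we can take $\sigma=D^{t+1}$, which is a constant.

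The gap is $\Omega(n^{1-2/(t+1)})$. Since $2/(t+1)<\epsilon$, it exceeds any factor $O(n^{1-\epsilon})$ for large $q$. By Proposition 3, an algorithm with this factor and exponent $e$ solves $k$-Clique in $O(q^{432t^2e})$ time.

Choose $k=\lfloor\sqrt d/(7t^2)\rfloor$. If $\sqrt d/t^4$ exceeds a suitable absolute constant, then Proposition 1 gives $e\ge c_0k/(432t^2)=\Omega(\epsilon^4\sqrt d)$. Otherwise the assertion follows from $e\ge1$, provided that $c$ is small enough. □

The same reduction gives the following, without ETH.

**Corollary 1.**
Fix $0<\epsilon<1$, and assume $FPT\ne W[1]$. For no computable $f$ can Problem 1 or Problem 2 be approximated within a factor of $O(n^{1-\epsilon})$ in $f(d)N^{O(1)}$ time. Moreover, for every computable, nondecreasing, unbounded $\psi$, this factor cannot be attained in polynomial time on instances with $d\le\psi(n)$.

(Proof)
With $t$ fixed, the dimension and all hidden constants in the reduction are computable from $k$, and the exponent of $q$ does not depend on $k$. By adding isolated vertices we can make $q$ larger than any given computable function of $k$. This ensures both the required gap and $d\le\psi(n)$. Either algorithm would therefore make $k$-Clique fixed-parameter tractable, and $k$-Clique is $W[1]$-complete [6]. □

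In the yes-instances of Theorem 2, at most $n^\epsilon$ halfspaces cover $POS$, so one of them contains at least $n^{1-\epsilon}$ positive points. In the no-instances, every admissible halfspace contains only a constant number. The proofs also apply to randomized algorithms if ETH is assumed for such algorithms. Under that assumption, for large $d$, the requirement of an optimum above $n/2$ in the linear time result of [1] cannot be weakened to an optimum of at least $n^{1-\epsilon}$.

## 5 An Approximation Algorithm in d-Dimensions

For comparison, we combine the set cover method of [1] with the partitioning technique of Halldórsson [13].

**Proposition 8.**
For fixed $d$ and $0<\epsilon<1$, Problems 1 and 2 can be approximated within a factor of $O(n^{1-\epsilon})$ with exponent $\epsilon d+O(1)$, where the additive constant is absolute.

(Proof)
Divide $POS$ into $O(n^{1-\epsilon}/\log n)$ groups of at most $g=\lceil n^\epsilon\log n\rceil$ points. For each group, enumerate the $O(g^d)$ subsets cut off by halfspaces. By linear programming, keep those that can be separated from $NEG$.

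For Problem 1, cover each group greedily. No group needs more halfspaces than the whole instance, so each group uses $O(\log n)$ times the optimum [15]. For Problem 2, output a halfspace for the largest subset found. Some halfspace of an optimal solution contains at least a $1/K$ fraction of the optimum, and these points are divided among $O(n^{1-\epsilon})$ groups. □

Thus, under ETH, the best exponent for a logarithmic factor is $\Theta(d)$. For the factor $O(n^{1-\epsilon})$ it lies between $\Omega(\epsilon^4\sqrt d)$ and $\epsilon d+O(1)$, and we leave this gap open. The number of halfspaces needed in our instances grows with $n$, so the theorems do not address instances of Problem 1 with a bounded optimum.
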